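# Conformal Margin Risk and the Mean Margin: A Short Proof of the CMRM Learning Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning bound for Conformal Margin Risk Minimization (CMRM) compares a conditional margin risk on clean data with a smoothed, batch-thresholded risk on noisy data. Shi et al. (2026) derive it from a quantile concentration result and eight lemmas. We give a short proof that compares both risks with the ordinary mean margin. Conditioning on high margins can only raise the mean, and one explicit function bounds the effects of trimming, smoothing and moving the threshold. The argument allows arbitrary label noise, has explicit constants at every temperature, and uses only the stated local regularity of the margin distribution. It also extends to batches drawn from the training set.

## 1 Introduction

A common defense against label noise is to downweight examples whose labels the model finds implausible (Han et al., 2018). CMRM (Shi et al., 2026) does so by comparing each confidence margin with a batch quantile. Its main guarantee bounds the clean conditional margin risk by the training objective plus five terms. These account for class complexity, batch size, label noise, the exclusion rate and the sigmoid temperature.

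The published proof, which is the only one known to us, converts one risk into the other in stages. It changes the label distribution, removes a normalization, smooths an indicator, moves the threshold and passes to the sample. Table 1 lists the results it uses.

Every stage but the last is estimated in absolute value, although the theorem is one-sided. We therefore ask: *can the bound be proved without showing that any two thresholded risks are close?*

| Source of error | Shi et al. (2026) | This paper |
|---|---|---|
| Conditioning and label noise | Lemmas 4, 7, 8 | Comparison with the mean, (7) |
| Smoothing and threshold sensitivity | Lemmas 2, 3, 5, 6 | One majorant, (6) and (8) |
| Batch quantile | DKW inequality and local inversion of the CDF | One binomial tail |
| Sampling | Standard Rademacher bound | The same bound |

**Table 1: Ingredients of the two proofs.** Each of (6), (7) and (8) is a one-line inequality.

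We show that it can. The clean risk is at most the negative mean margin. The sigmoid-weighted margin is at most the margin plus an exponential tail probability, whose expectation is an average of the margin CDF. These two facts replace seven of the eight lemmas.

**Contributions.**

- We give a short, self-contained proof of the CMRM learning bound (Theorem 1). It needs no assumption beyond the original ones.
- We make the constants explicit, both for a fixed classifier and uniformly over a class. The batch-size term does not deteriorate as the temperature decreases.
- We treat batches sampled from the training set (Proposition 2). We also show that a scale factor is unavoidable when complexity is measured on margins (Proposition 3).

## 2 Related Work

**Conformal Training** places batch quantiles inside a training objective (Stutz et al., 2021; Einbinder et al., 2022). Shi et al. (2025) study the resulting dependence on batch size. The CMRM objective and the theorem reproved here are due to Shi et al. (2026). Controlling a sample quantile through a binomial tail, as in our Proposition 1, is classical (Serfling, 1980, Section 2.3.2).

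**Risk-Sensitive Learning and Margin Bounds** supply our other ideas. Lee et al. (2020) model low-loss sample selection by an inverted conditional value-at-risk and record that such risks are at most the mean. We use the same elementary comparison. Koltchinskii and Panchenko (2002) control margin distributions by Lipschitz cost functions, contraction and a union bound, and show that the reciprocal scale in their bounds is necessary. Theorem 1(b) and Proposition 2 use their method, and Proposition 3 is an analogue of their lower bound. What we add is the reduction of the CMRM bound to these standard tools.

## 3 Problem Setup and Motivation

**Notations.** Let $(X,Y)\sim\mathcal P$ be a clean example with finitely many possible labels. Let $(X,\widetilde Y)\sim\mathcal P_{\rm noisy}$ be a noisy example. The two laws have the same $X$-marginal and are otherwise arbitrary. The noise level is
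$$\delta_w=\mathbb E_X\, W_1\big(\mathcal P_{\rm noisy}(\cdot\mid X),\mathcal P(\cdot\mid X)\big).$$
As in the original proof, labels carry the 0–1 metric.

The training set consists of $n$ independent noisy examples, and $\widehat{\mathbb E}$ denotes the average over it. For a class $\mathcal H$ of real functions and independent uniform signs $\xi_i$, put
$$\widehat{\mathfrak R}_n(\mathcal H)=\mathbb E_\xi\sup_{\varphi\in\mathcal H}\frac1n\sum_{i=1}^n\xi_i\,\varphi(X_i,\widetilde Y_i).$$
This quantity is nonnegative and vanishes on singletons. Suprema are assumed measurable. We write $x^+=\max\{x,0\}$ and $\sigma(x)=1/(1+e^{-x})$.

**Conformal Margin Risk.** A classifier $f\in\mathcal F$ with probability vector $P_f(x)$ has margin
$$M_f(x,y)=P_f(x)_y-\max_{y'\ne y}P_f(x)_{y'}\in[-1,1].$$
Let $M=M_f(X,\widetilde Y)$ and let $G$ be its CDF. For $\alpha\in(0,1)$, let $\tau=\min\{t:G(t)\ge\alpha\}$.

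The batch threshold $\widehat\tau$ is the $k$-th smallest of $s\le n$ noisy margins. We allow any $1\le k\le s$ with $k-1\le\alpha s+1$, which covers the ranks $\lceil\alpha s\rceil$ and $\lceil\alpha(s+1)\rceil$. Until Section 5, the batch is an independent i.i.d. sample from $\mathcal P_{\rm noisy}$, as in the original analysis. For a temperature $\theta=\texttt{temp}>0$, the two risks are
$$\mathcal L_{\rm cr}(f)=-\mathbb E_{\mathcal P}\big[M_f(X,Y)\mid M_f(X,Y)\ge\tau\big],\qquad \widehat{\mathcal L}^s_{\rm cr}(f)=\widehat{\mathbb E}\,\ell_f,$$
where
$$\ell_f(x,y)=-\mathbb E_{\widehat\tau}\Big[M_f(x,y)\,\sigma\Big(\frac{M_f(x,y)-\widehat\tau}{\theta}\Big)\Big].$$
These definitions correct two misprints in the source. Its batch objective omits the factor $1/n$, and its verbal definition of the quantile says "largest" where its proofs use "smallest".

Call $f$ *admissible* if $\mathcal L_{\rm cr}(f)$ is defined, $G$ is continuously differentiable near $\tau$, and $G'(\tau)>0$. Theorem 1 of Shi et al. (2026) asserts that, for such $f$ and with high probability,
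$$\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^s_{\rm cr}(f)\le\tilde O\Big(\widehat{\mathfrak R}_n(\mathcal F)+\frac1{\sqrt s}+\delta_w+\alpha+\theta\Big).\tag{1}$$
Here $\tilde O$ hides logarithms and regularity constants of $G$. Since $f$ is vector-valued, $\widehat{\mathfrak R}_n(\mathcal F)$ needs an interpretation. We treat both the loss class $\ell_{\mathcal F}=\{\ell_f:f\in\mathcal F\}$ and the margin class $M_{\mathcal F}=\{M_f:f\in\mathcal F\}$.

**Limitations of the Existing Proof.** The two-sided comparisons have costs besides length. The proof of their Lemma 3 uses a density that is bounded on the whole line, whereas the hypothesis is local. The proof of their Lemma 2 removes a factor $1/(4\theta)$ by setting $\theta=1$. At that temperature (1) is automatic, because both risks lie in $[-1,1]$. We avoid both steps.

## 4 Mean-Margin Framework

We introduce the two objects used in the proof and then state the results. Their proofs are in Appendix A.

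### 4.1 General Framework

**Growth Constants.** Admissibility enters only through constants $c,L>0$ such that
$$G(\tau+u)\ge\alpha+cu\quad(0\le u\le2),\qquad G(t)\le\alpha+L(t-\tau)^+\quad(t\in\mathbb R).\tag{2}$$
To obtain them, note that $G(\tau)=\alpha$ by continuity. Choose $\eta\in(0,2]$ such that $0<g_0\le G'\le g_1$ on $[\tau,\tau+\eta]$. Since $G$ is nondecreasing and at most $1$, we may take $c=g_0\eta/2$ and $L=\max\{g_1,1/\eta\}$. Atoms away from $\tau$ are allowed.

**Margin Majorant.** For a threshold $t$ and a scale $h\ge\theta$, define
$$\psi_t(m)=m+\min\{1,e^{(t-m)/h}\}.\tag{3}$$
The second term is at least the weight that the sigmoid removes from a margin $m$. It also equals $\mathbb P(m\le t+hZ)$, where $Z$ is exponential with mean one. Its expectation can therefore be bounded directly by (2).

### 4.2 Theoretical Analysis

The majorant is nondecreasing in $t$, so only upward deviations of the batch threshold matter.

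**Proposition 1 (Overshoot of $\widehat\tau$).** *Draw the batch margins from a law on $[-1,1]$ with CDF $H$, either independently or without replacement from a finite population. Suppose that $H(r+u)\ge\alpha+cu$ whenever $u\ge0$ and $r+u<1$. Then*
$$\mathbb E(\widehat\tau-r)^+\le\frac{2}{c\sqrt s}.$$

**Remark 1.** By (2), the proposition applies with $H=G$ and $r=\tau$, for every batch size. Theorem 1 needs only this case.

For admissible $f$ with growth constants $c$ and $L$, which may depend on $f$, put
$$B(h)=2\delta_w+\alpha+Lh+\frac{2L}{c\sqrt s}.$$

**Theorem 1 (Learning bound).** *Let $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, every admissible $f\in\mathcal F$ satisfies*
$$\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^s_{\rm cr}(f)\le B(\theta)+2\widehat{\mathfrak R}_n(\ell_{\mathcal F})+6\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{4}$$

*(b) Fix $h\ge\theta$, and put $N=\lceil2/h\rceil+1$ and*
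$$\varepsilon_h=2\max\{1,1/h\}\,\widehat{\mathfrak R}_n(M_{\mathcal F})+9\sqrt{\frac{\log(2N/\delta)}{2n}}.$$
*With probability at least $1-\delta$, every admissible $f\in\mathcal F$ satisfies*
$$\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^s_{\rm cr}(f)\le B(2h)+\varepsilon_h.\tag{5}$$

**Remark 2.** Since $s\le n$, Theorem 1 gives (1) in each of the following senses.

- *Fixed classifier.* Apply (a) to $\{f\}$. The complexity term vanishes, so (1) holds however $\widehat{\mathfrak R}_n(\mathcal F)$ is interpreted. The constants depend only on $c$ and $L$.
- *Uniformly, with the loss class.* This is (a), again with constants depending only on $c$ and $L$.
- *Uniformly, with the margin class.* Apply (b) with $h=\theta+\alpha+1/\sqrt s$. The complexity then carries the factor $\max\{1,1/h\}$. This is no larger in order than the factor $1+1/\theta$ that contraction of the original loss incurs. Proposition 3 shows that it cannot be dropped.

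## 5 Extensions and Results

Theorem 1 does not depend on this section.

### 5.1 Batches from the Training Set

**The bound holds for the batches used in training.** The CMRM algorithm samples its batch from the training set, so the law of $\widehat\tau$ depends on the data. Our proof accommodates this because it treats all thresholds simultaneously.

**Proposition 2 (Training batches).** *In the definition of $\widehat{\mathcal L}^s_{\rm cr}$, draw the batch uniformly from the training set, with or without replacement. Fix $h\ge\theta$. With probability at least $1-2\delta$, every admissible $f\in\mathcal F$ satisfies*
$$\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^s_{\rm cr}(f)\le B(4h)+(1+L/c)\,\varepsilon_h.$$

### 5.2 Necessity of the Scale Factor

**Margin complexity cannot have a scale-free coefficient.** Moving a few training margins slightly can halve their sigmoid weights.

**Proposition 3 (Lower bound).** *For each $\gamma\in(0,1/4)$ there is a noiseless binary problem with $\alpha=\theta=\gamma^2$ and $n=s=\lceil\gamma^{-4}\rceil$, in which every $f\in\mathcal F$ is admissible with $c=1/4$ and $L=2$, such that the following holds. Under either batch model, with probability at least $3/4$,*
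$$\widehat{\mathfrak R}_n(M_{\mathcal F})\le\gamma^2\qquad\text{and}\qquad\sup_{f\in\mathcal F}\big[\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^s_{\rm cr}(f)\big]\ge\tfrac38\gamma-\tfrac32\gamma^2.$$

**Remark 3.** With margin complexity, the five terms in (1) sum to at most $4\gamma^2$ here, while the gap has order $\gamma$. A uniform bound in terms of margins therefore cannot hide only logarithms, $c$ and $L$. Theorem 1(b) with $h=\gamma$ gives the correct order.

## 6 Conclusion

The CMRM learning bound follows from comparing each risk with the mean margin. One majorant accounts for the exclusion rate, the temperature and the position of the threshold. What remains is a binomial tail and the usual Rademacher bound.

## A Technical Proofs

We use three textbook results. The third is not needed for Theorem 1(a).

- **Hoeffding's inequality** (Hoeffding, 1963, Theorem 1 and Section 6). Let $S$ count the successes in $s$ draws, made independently or without replacement. Then $\mathbb P(S\le\mathbb ES-sx)\le e^{-2sx^2}$ for $x\ge0$.
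- **Rademacher bound** (Mohri et al., 2018, Theorem 3.3, rescaled). Suppose all functions in $\mathcal H$ take values in one interval of length $b$. With probability at least $1-\delta$, every $\varphi\in\mathcal H$ satisfies $\mathbb E\varphi-\widehat{\mathbb E}\varphi\le2\widehat{\mathfrak R}_n(\mathcal H)+3b\sqrt{\log(2/\delta)/(2n)}$.
- **Contraction** (Mohri et al., 2018, Lemma 5.7). If $\Phi:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz, then $\widehat{\mathfrak R}_n(\Phi\circ\mathcal H)\le\Lambda\,\widehat{\mathfrak R}_n(\mathcal H)$.

### A.1 Technical Proofs for Proposition 1

*Proof.* Let $u\ge0$ and $t=r+1/(cs)+u$. If $\widehat\tau>t$, then at most $k-1\le\alpha s+1$ batch margins are at most $t$. For $t<1$, the expected number of such margins is $sH(t)\ge\alpha s+1+csu$. Hoeffding's inequality gives $\mathbb P(\widehat\tau>t)\le e^{-2sc^2u^2}$. For $t\ge1$ this probability is zero. Hence
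$$\mathbb E(\widehat\tau-r)^+\le\frac1{cs}+\int_0^\infty e^{-2sc^2u^2}\,du=\frac1{cs}+\frac{\sqrt{\pi/8}}{c\sqrt s}\le\frac2{c\sqrt s}.\qquad\square$$

### A.2 Technical Proofs for Theorem 1

*Proof.* Let $f$ be admissible, $h\ge\theta$ and $t\in\mathbb R$.

**Step 1: Compare both risks with the mean margin.** For all real $x$ we have $\sigma(x/\theta)\le\min\{1,e^{x/h}\}$. Hence, for $m\in[-1,1]$,
$$m\,\sigma\Big(\frac{m-t}\theta\Big)=m-m\,\sigma\Big(\frac{t-m}\theta\Big)\le m+\sigma\Big(\frac{t-m}\theta\Big)\le\psi_t(m).\tag{6}$$

Conditioning a random variable to be at least $\tau$ cannot lower its mean. Under optimal couplings given $X$, the clean and noisy labels differ with overall probability $\delta_w$. When they differ, their margins differ by at most $2$. Thus
$$\mathcal L_{\rm cr}(f)\le-\mathbb E_{\mathcal P}M_f(X,Y)\le-\mathbb EM+2\delta_w.\tag{7}$$

Let $Z$ be an independent exponential variable with mean one. By (3) and (2),
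$$\mathbb E\psi_t(M)-\mathbb EM=\mathbb P(M\le t+hZ)=\mathbb E\,G(t+hZ)\le\alpha+Lh+L(t-\tau)^+.\tag{8}$$

Adding (7) and (8) gives
$$\mathcal L_{\rm cr}(f)+\mathbb E\psi_t(M)\le2\delta_w+\alpha+Lh+L(t-\tau)^+.\tag{9}$$

**Step 2: Part (a).** Take $h=\theta$ and average (9) over $t=\widehat\tau$. By (6) and Proposition 1,
$$\mathcal L_{\rm cr}(f)-\mathbb E\,\ell_f(X,\widetilde Y)\le B(\theta).$$
The Rademacher bound for $\ell_{\mathcal F}$, with $b=2$, now gives (4).

**Step 3: Part (b).** Consider the $N$ grid points $a=-1+jh$, where $0\le j\le\lceil2/h\rceil$. Each $\psi_a$ maps $[-1,1]$ into $[-1,2]$. Its slopes lie in $[1-1/h,\,1]$, so it is $\max\{1,1/h\}$-Lipschitz.

Apply the Rademacher bound and contraction to each class $(-\psi_a)\circ M_{\mathcal F}$, with $b=3$ and failure probability $\delta/N$. With probability at least $1-\delta$,
$$\widehat{\mathbb E}\psi_a(M_f)\le\mathbb E\psi_a(M)+\varepsilon_h\qquad\text{for all }f\text{ and all grid points }a.$$

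Given $t\in[-1,1]$, choose a grid point $a\in[t,t+h]$. Then $\psi_t\le\psi_a$. Using (6) at $t$ and (9) at $a$, we obtain
$$\mathcal L_{\rm cr}(f)+\widehat{\mathbb E}\Big[M_f\,\sigma\Big(\frac{M_f-t}\theta\Big)\Big]\le2\delta_w+\alpha+2Lh+L(t-\tau)^++\varepsilon_h.\tag{10}$$
Averaging over $t=\widehat\tau$ and applying Proposition 1 gives (5). $\square$

### A.3 Technical Proofs for Proposition 2

*Proof.* With probability at least $1-\delta$, inequality (10) holds for all admissible $f$ and all $t\in[-1,1]$. It remains to bound the overshoot given the training set. Let $\widehat G$ be the empirical CDF of the training margins of $f$.

The ramp $\chi_a(m)=\min\{1,(a-m)^+/h\}$ is $1/h$-Lipschitz and lies between $\mathbb 1[m\le a-h]$ and $\mathbb 1[m\le a]$. Apply the union bound of Step 3 to the classes $\chi_a\circ M_{\mathcal F}$. With probability at least $1-\delta$, we get $\widehat G(a)\ge G(a-h)-\varepsilon_h$ for all $f$ and all grid points $a$. Rounding down to the grid gives
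$$\widehat G(t)\ge G(t-2h)-\varepsilon_h\qquad(-1\le t\le1).$$

By (2), Proposition 1 now applies with $H=\widehat G$ and $r=\tau+2h+\varepsilon_h/c$. Therefore
$$\mathbb E_{\widehat\tau}(\widehat\tau-\tau)^+\le2h+\frac{\varepsilon_h}c+\frac2{c\sqrt s}.$$
Averaging (10) over $t=\widehat\tau$ finishes the proof. $\square$

### A.4 Technical Proofs for Proposition 3

*Proof.* Let $X$ be uniform on $[0,1]$ and let $Y=\widetilde Y=1$. Let $\mathcal F$ consist of binary classifiers $f_A$, indexed by finite sets $A\subset[0,\gamma]$, with
$$M_{f_A}(x,1)=-\tfrac34+\tfrac x2\,\mathbb 1[x\notin A].$$
Each margin is uniform on $[-3/4,-1/4]$. Hence $f_A$ is admissible, (2) holds with $c=1/4$ and $L=2$, and $\mathcal L_{\rm cr}(f_A)=1/2-\gamma^2/4$.

The $X_i$ are almost surely distinct, so
$$\widehat{\mathfrak R}_n(M_{\mathcal F})=\frac1{4n}\sum_{i=1}^nX_i\,\mathbb 1[X_i\le\gamma].$$
This has mean $\gamma^2/8$. By Markov's inequality, it is at most $\gamma^2$ with probability at least $7/8$.

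Now take $A=\{X_i:X_i\le\gamma\}$. Every batch threshold is at least $-3/4$, so points of $A$ receive sigmoid weight at most $1/2$. Thus $\widehat{\mathcal L}^s_{\rm cr}(f_A)\le\widehat{\mathbb E}v$, where $v(x)=3/8$ for $x\le\gamma$ and $v(x)=3/4-x/2$ otherwise.

We have $\mathbb Ev=1/2-3\gamma/8+\gamma^2/4$ and $\operatorname{Var}v\le1/16$. By Chebyshev's inequality, $\widehat{\mathbb E}v\le\mathbb Ev+\gamma^2$ with probability at least $15/16$. Both events hold with probability at least $3/4$, and on them
$$\mathcal L_{\rm cr}(f_A)-\widehat{\mathcal L}^s_{\rm cr}(f_A)\ge\tfrac38\gamma-\tfrac32\gamma^2.\qquad\square$$
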